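# Optimal Correction of Coarsening Bias in Causal Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning a continuous mediator changes the value of mediation and front-door functionals. Ou and Nabi (2026) reduced this coarsening error to second order in the bin width $w$. Their correction uses the regression on the unbinned mediator and must be smoothed to become pathwise differentiable. We determine the best order attainable from binned information. Let the mediator density ratio, the outcome regression and the mediator density have Hölder smoothness $\alpha$, $\beta$ and $\nu$. With within-bin moments of orders $(p,q)$, the optimal error is of order $w^s$, where

$$s=\min\{\alpha+\beta,\ \alpha+q,\ \beta+p,\ \nu+p+q\}.$$

The case $p=q=1$ uses only bin labels, and its order can already be arbitrarily high. An explicit functional attains the bound in every dimension. It is pathwise differentiable without smoothing, and its one-step estimator is efficient for the original parameter under the usual nuisance rates. For finitely supported covariates, we also find how many bins are necessary and sufficient for efficiency from labels alone. For a scalar mediator with analytic nuisance functions, this number is of order $\log^2 n/\log\log n$.

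## 1 Introduction

The mediation and front-door formulas integrate an outcome regression from one treatment arm against the mediator distribution from the other (Pearl, 1995, 2001). Analysts often bin the mediator so that the integral becomes a sum, and some data are released only in binned form. The sum is a different parameter, and a larger sample does not close the gap.

Related problems have long been studied for confounders. Cochran (1968) quantified the bias left by subclassification, and Ogburn and VanderWeele (2013) gave conditions under which coarsened adjustment reduces bias. Manski and Tamer (2002) treated regression with interval data. Recently, Liu (2026) derived sharp treatment effect bounds from range restrictions across neighboring cells.

The closest work is that of Ou and Nabi (2026). They bound the error of naive binning by $O(w)$ and obtain $O(w^2)$ by evaluating the regression at within-bin means. Since point evaluation is not pathwise differentiable, they smooth with a bandwidth $b$. They then derive an influence function for the smoothed parameter, whose error is $O(w^2+b^2)$. With $K$ equal bins, their bias bound is negligible for root-$n$ inference when $K/n^{1/4}\to\infty$. They give no lower bound, and their correction cannot be computed from bin labels.

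Here we find the optimal order for all Hölder smoothness levels. Theorem 3.1 gives a lower bound, and Theorem 4.2 gives a functional that attains it. Theorems 5.1 and 5.2 provide its efficient influence function and one-step estimator. Theorems 6.1 and 6.2 give sharp conditions on the number of bins. For example, if the nuisance functions have two bounded derivatives, labels alone give error $O(w^3)$. With finitely supported covariates, uniformly efficient estimation is then possible exactly when $K/n^{1/6}\to\infty$.

The construction combines two known ideas. One is polynomial reconstruction from cell averages, used in finite volume methods (Harten et al., 1987) and related to the corrections of Sheppard (1898). The other is the product form of the bias of series and doubly robust estimators (Newey, 1994; Robins et al., 2008). Within-bin projection and the product bound give the exponent $\min(\alpha,p)+\min(\beta,p)$ when $p=q$. We determine how much more can be recovered across bins when the averages are taken under an unknown, possibly rough, density.

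## 2 Target estimands

Let $O=(C,A,M,Y)$ have law $P$, with covariates $C\in\mathcal C$, exposure $A\in\{a_0,a_1\}$, mediator $M\in[0,1]^d$ and outcome $Y$. Let $\pi(a\mid c)$ be the propensity score. Suppressing the covariate value $c$, write

$$f(m)=f_{M\mid A,C}(m\mid a_1,c),\qquad r(m)=\frac{f_{M\mid A,C}(m\mid a_0,c)}{f(m)},\qquad \mu(m)=E(Y\mid m,a_1,c).$$

The targets are

$$\theta(c)=\int\mu rf,\qquad \psi=E\,\theta(C),\qquad \gamma=E\{\mathbb I(A=a_0)Y+\mathbb I(A=a_1)\theta(C)\}. \tag{1}$$

Under their respective identification assumptions, $\psi$ equals $E\,Y(a_1,M(a_0))$ and the front-door functional $\gamma$ equals $E\,Y(a_0)$. When $M$ is observed, the efficient influence function of $\psi$ is (Tchetgen Tchetgen and Shpitser, 2012)

$$\phi(O)=\frac{\mathbb I(A=a_1)}{\pi(a_1\mid C)}r(M)\{Y-\mu(M)\}+\frac{\mathbb I(A=a_0)}{\pi(a_0\mid C)}\{\mu(M)-\theta(C)\}+\theta(C)-\psi. \tag{2}$$

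Fix $L\ge2$. For $\sigma>0$, put $j=\lceil\sigma\rceil-1$. The class $H^\sigma$ consists of functions on $[0,1]^d$ whose derivatives of orders $0,\dots,j$ are bounded by $L$, and whose derivatives of order $j$ are $(\sigma-j)$-Hölder with constant $L$. The class $H^0$ consists of all measurable functions bounded by $L$.

For $\alpha,\beta,\nu\ge0$, the model $\mathcal P$ contains the laws with $|Y|\le L$ such that, for every $c$,

$$r\in H^\alpha,\qquad \mu\in H^\beta,\qquad f\in H^\nu,\qquad f\ge1/L,\qquad \min_a\pi(a\mid c)\ge1/L.$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model and on the fixed integers $p,q,R$ below. They do not depend on $P$, $c$, $n$ or the partition. We write $x\wedge y=\min(x,y)$.

## 3 Coarsened estimands

Let $h$ divide $[0,1]^d$ into measurable bins $\mathcal B_1,\dots,\mathcal B_K$ of positive volume and sup-norm diameter at most $w$. Put $\widetilde M=h(M)$. Let $g_k(a)$ and $m_k(a)$ be the probability of bin $k$ and the mediator mean in that bin, given $(a,c)$. Let $\mu_k=E(Y\mid\widetilde M=k,a_1,c)$. The naive functional and the debiased functional of Ou and Nabi are

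$$\theta_h=\sum_k\mu_k\,g_k(a_0),\qquad \widetilde\theta_h=\sum_k\mu\{m_k(a_0)\}\,g_k(a_0).$$

The covariance identity in their Remark 3.2 can be written as

$$\theta_h-\theta=-\sum_k\int_{\mathcal B_k}(\mu-\mu_k)\Big\{r-\frac{g_k(a_0)}{g_k(a_1)}\Big\}f,$$

so the naive error is $O(w^{(\alpha\wedge1)+(\beta\wedge1)})$.

No amount of smoothness takes either functional past second order. Take $d=1$, equal bins and $f=1$. Then $\theta_h-\theta=-w^2/12$ for $\mu=m$ and $r=m+\frac12$. Likewise, $\widetilde\theta_h-\theta=-w^2/12$ for $\mu=m^2$ and $r=1$.

To ask what is optimal, we must specify the information a correction may use. Fix integers $p,q\ge1$ and put $t=p+q-1$. The *summary of order $(p,q)$* records, for every $k$ and $c$ and for multi-indices $j$,

$$\int_{\mathcal B_k}m^j\mu f\quad(|j|<p),\qquad \int_{\mathcal B_k}m^jrf\quad(|j|<q),\qquad \int_{\mathcal B_k}m^jf\quad(|j|<t). \tag{3}$$

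Each entry is the conditional mean of $YM^j\,\mathbb I(\widetilde M=k)$ or $M^j\,\mathbb I(\widetilde M=k)$ given $(A,C)$. A *$(p,q)$-coarsened functional* is any function of this summary and of the law of $(C,A,\widetilde M,Y)$.

Order $(1,1)$ uses labels only. Order $(1,2)$ adds the within-bin means $m_k(a)$. Define

$$s=\min\{\alpha+\beta,\ \alpha+q,\ \beta+p,\ \nu+p+q\}. \tag{4}$$

**Theorem 3.1.** *Suppose that each $\mathcal B_k$ contains an open cube of side $\tau_k\ge0$. There are two laws in $\mathcal P$ with the same summary of order $(p,q)$ and the same law of $(C,A,\widetilde M,Y)$, whose values of $\theta(c)$, $\psi$ and $\gamma$ each differ by at least a constant multiple of $\sum_k\tau_k^{s+d}$.*

*In particular, every $(p,q)$-coarsened functional has worst-case error $\gtrsim K^{-s/d}$ for $K$ equal cubes. For $d=1$, this holds for every partition into $K$ intervals.*

The proof is in Appendix A.1.

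## 4 Reconstructed coarsened estimands

For any bounded functions $\kappa$ and $\rho$,

$$\theta=\int(\rho\mu+\kappa r-\rho\kappa)f+\int(\mu-\kappa)(r-\rho)f. \tag{5}$$

Suppose that on each bin $\rho$ is a polynomial of degree below $p$ and $\kappa$ is a polynomial of degree below $q$. Then the summary determines the first integral exactly. We approximate the second by reconstructing $f$, $\mu$ and $r$ from neighboring bins.

Choose a point $x_k\in\mathcal B_k$ for every $k$. For a polynomial $g$, let $T_jg$ be the function that equals, on $\mathcal B_k$, the Taylor polynomial of $g$ at $x_k$ of degree $j-1$.

Fix integers $R\ge\max\{1,\alpha,\beta,\nu\}$ and $N\ge4$, and suppose $w\le1/N$. Partition $[0,1]^d$ into cubes of side $\ell=1/\lfloor1/(Nw)\rfloor$, so that $Nw\le\ell\le2Nw$. Each cube defines a *block* $U$, the union of the bins whose points $x_k$ lie in that cube. Let $z_U$ be the center of the cube.

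On $U$, let $v(m)$ be the vector of monomials $\{(m-z_U)/\ell\}^j$ with $|j|\le R$. Write $\bar v=T_1v$ and $\langle g\rangle=\ell^{-d}\int_Ug$. First reconstruct the density:

$$G_0=\langle\bar vv^\top\rangle,\qquad f^*=v^\top G_0^{-1}\langle\bar vf\rangle. \tag{6}$$

Then use $f^*$ to supply the moments of $f$ that the summary omits:

$$G=\langle\bar v(T_tv)^\top f\rangle+\langle\bar v(v-T_tv)^\top f^*\rangle,\qquad \mu^*=v^\top G^{-1}\langle\bar v\mu f\rangle,\qquad r^*=v^\top G^{-1}\langle\bar vrf\rangle. \tag{7}$$

Set $\kappa=T_q\mu^*$ and $\rho=T_pr^*$ on each block. The *reconstructed coarsened functional* is

$$\theta_h^*(c)=\int(\rho\mu+\kappa r-\rho\kappa)f+\int(\mu^*-\kappa)(r^*-\rho)f^*. \tag{8}$$

Define $\psi_h^*$ and $\gamma_h^*$ by substituting $\theta_h^*$ in (1). The unknown functions enter (6)–(8) only through (3), so these are $(p,q)$-coarsened functionals.

**Lemma 4.1.** *There are $N\ge4$ and $\lambda>0$, depending only on $(d,R,L)$, with the following property. For $w\le1/N$ and $P\in\mathcal P$, on every block, $|f^*|\lesssim1$ and*

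$$x^\top G_0x\ge\lambda|x|^2,\qquad x^\top Gx\ge\lambda|x|^2\qquad\text{for all }x.$$

We fix this $N$ from now on.

**Theorem 4.2.** *For all $\alpha,\beta,\nu\ge0$, all $p,q,d\ge1$, and every measurable partition with diameters at most $w\le1/N$,*

$$\sup_{P\in\mathcal P}\ \sup_c\,|\theta_h^*(c)-\theta(c)|\lesssim w^s.$$

*The same bound holds for $|\psi_h^*-\psi|$ and $|\gamma_h^*-\gamma|$. For $K$ equal cubes, the smallest worst-case error among all $(p,q)$-coarsened functionals is therefore of exact order $K^{-s/d}$.*

The proofs are in Appendices A.2 and A.3. Table 1 compares the exponents.

**Table 1.** Exponent of $w$ in the coarsening error.

| $(\alpha,\beta,\nu)$ | Naive $\theta_h$ | Ou–Nabi $\widetilde\theta_h$ | $\theta_h^*$, labels only | $\theta_h^*$, order $(1,2)$ | $\theta_h^*$, order $(2,2)$ |
|---|---|---|---|---|---|
| $(0,2,0)$ | 1 | 2 | 1 | 2 | 2 |
| $(1,2,0)$ | 2 | 2 | 2 | 3 | 3 |
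| $(2,2,2)$ | 2 | 2 | 3 | 3 | 4 |
| $(5,5,0)$ | 2 | 2 | 2 | 3 | 4 |
| $(5,5,5)$ | 2 | 2 | 6 | 6 | 7 |

The first row is the smoothness assumed in Lemma 4.1 of Ou and Nabi. Given our bounds on the densities, within-bin means recover their order without any regression on the unbinned mediator. In the second row the ratio is Lipschitz, and the same information gives third order. The last two rows show that the smoothness of $f$ can be the limiting factor.

The theorem also determines the best use of $K$ labels when the rule can be designed freely. A *randomized rule* assigns label $k$ with a known probability $\chi_k(M)$, independently of $(C,A,Y)$ given $M$. Every measurable partition is a special case. The weights of linear binning (Hall and Wand, 1996) give another example.

**Corollary 4.3.** *Over all randomized rules with at most $K$ labels and all functionals of the law of $(C,A,\widetilde M,Y)$, the smallest worst-case error for $\psi$ on $\mathcal P$ is of exact order $K^{-(\alpha+\beta)/d}$.*

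The proof is in Appendix A.4.

## 5 Influence functions and one-step estimation

Formula (8) is a smooth function of conditional means. For each block, define

$$Z_{U,a_1}=\frac{\mathbb I(M\in U)}{\ell^d}\Big(\bar v,\ \bar v(T_tv)^\top,\ (T_pv)(T_qv)^\top,\ Y\bar v,\ Y\,T_pv\Big),\qquad Z_{U,a_0}=\frac{\mathbb I(M\in U)}{\ell^d}\big(\bar v,\ T_qv\big),$$

with all functions evaluated at $M$. When $p=q=1$, these variables depend on $M$ only through $\widetilde M$.

Let $\xi_{U,a}(c)=E(Z_{U,a}\mid a,c)$ and $\xi_U=(\xi_{U,a_1},\xi_{U,a_0})$. Write $\mu^*=v^\top x$, $r^*=v^\top y$ and $f^*=v^\top e$. Then $\theta_h^*(c)=\sum_U\ell^d\,\Phi_U(\xi_U(c))$, where

$$\Phi_U=y^\top\langle(T_pv)\mu f\rangle+x^\top\langle(T_qv)rf\rangle-y^\top\langle(T_pv)(T_qv)^\top f\rangle x+\langle(\mu^*-\kappa)(r^*-\rho)f^*\rangle. \tag{9}$$

We treat the entries of $\xi_U$ as free coordinates, with $x,y,e$ given by (6) and (7). In particular, $G$ is linear in $\xi_U$. Let $\lambda'$ be a uniform bound on $|\xi_U(c)|$ over $\mathcal P$, and set

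$$\Xi_U=\{\xi:\ |\xi|\le\lambda',\ \ u^\top G(\xi)u\ge\lambda|u|^2\text{ for all }u\}.$$

This set is compact and convex, and it contains $\xi_U(c)$. The functions $x,y,e,\Phi_U$ are polynomials in $\xi$ and $G(\xi)^{-1}$ with bounded coefficients. Their derivatives of any fixed order are therefore uniformly bounded on $\Xi_U$.

Let $\nabla_a$ denote the gradient in $\xi_{U,a}$, and define

$$\Gamma(O;\xi,\pi)=\frac1{\pi(A\mid C)}\sum_U\ell^d\,\nabla_A\Phi_U(\xi_U(C))\cdot\{Z_{U,A}-\xi_{U,A}(C)\}.$$

**Theorem 5.1.** *At every $P\in\mathcal P$, the functionals $\psi_h^*$ and $\gamma_h^*$ are pathwise differentiable along all submodels $dP_\epsilon=(1+\epsilon S)\,dP$ with bounded mean-zero score $S$. Their nonparametric efficient influence functions are, respectively,*

$$\phi_h^*=\Gamma+\theta_h^*(C)-\psi_h^*\qquad\text{and}\qquad \pi(a_1\mid C)\,\Gamma+\mathbb I(A=a_0)Y+\mathbb I(A=a_1)\theta_h^*(C)-\gamma_h^*.$$

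*Moreover, $\|\phi_h^*-\phi\|_{L_2(P)}\to0$ as $w\to0$. Uniformly on $\mathcal P$, this norm is $O(w^{\min\{\alpha,\beta,1\}})$.*

The proof is in Appendix A.5.

Given $n$ i.i.d. observations, form a fixed number of balanced folds, as in Chernozhukov et al. (2018). Outside each fold, fit $\widehat\pi\ge1/L$ and $\widehat\xi_U(\cdot)\in\Xi_U$. Projection enforces the second constraint without increasing the error. Using the out-of-fold fits for each $i$, define

$$\widehat\psi^{\,+}=\frac1n\sum_{i=1}^n\Big\{\sum_U\ell^d\,\Phi_U(\widehat\xi_U(C_i))+\Gamma(O_i;\widehat\xi,\widehat\pi)\Big\}.$$

We measure nuisance error by $\|\widehat\xi-\xi\|^2=\sum_U\ell^d\int|\widehat\xi_U-\xi_U|^2\,dP_C$ and by the $L_2(P_C)$ norm $\|\widehat\pi-\pi\|$.

**Theorem 5.2.** *Fix $P\in\mathcal P$ and partitions with $w_n^s=o(n^{-1/2})$. If both nuisance errors are $o_p(n^{-1/4})$ in every fold, then*

$$\widehat\psi^{\,+}-\psi=\frac1n\sum_{i=1}^n\phi(O_i)+o_p(n^{-1/2}).$$

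Thus the estimator is centered at the original parameter and attains the efficiency bound for unbinned data. The proof is in Appendix A.6.

## 6 The number of bins

We now remove the assumption on nuisance rates and show that the condition on the bin width is necessary. In this section, $\mathcal C$ is a fixed finite set and the models also require $P(C=c)\ge1/(L|\mathcal C|)$. The bins are $K=K_n$ equal cubes, and only $(C_i,A_i,\widetilde M_i,Y_i)_{i\le n}$ is observed.

Let $\mathcal R_n$ be the minimax root mean squared error for $\psi$. Call an estimator *uniformly efficient* if

$$\sup_P\ n\,E_P\Big\{\widehat\psi-\psi-\frac1n\sum_{i=1}^n\phi(O_i)\Big\}^2\to0.$$

**Theorem 6.1.** *Let $s=\min\{\alpha+\beta,\alpha+1,\beta+1,\nu+2\}$. Suppose that $s>d/2$, or that $K_n\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. Then, over $\mathcal P$,*

$$\mathcal R_n\asymp n^{-1/2}+K_n^{-s/d}.$$

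*If also $\alpha,\beta>0$, a uniformly efficient estimator exists if and only if $K_n/n^{d/(2s)}\to\infty$.*

The proof is in Appendix A.7. For $d=1$ and common smoothness $\sigma\ge1$, the threshold is $n^{1/(2\sigma+2)}$.

To describe the limit of high smoothness, let $d=1$ and fix a bounded open set $\Omega\subset\mathbb C$ containing $[0,1]$. The *analytic model* replaces the Hölder conditions by requiring $f$, $r$ and $\mu$ to have holomorphic extensions to $\Omega$ bounded by $L$.

**Theorem 6.2.** *In the analytic model, there are constants $0<\lambda_1<\lambda_2$ such that:*

1. *If $K_n\le\lambda_1\log^2n/\log\log n$, then $\sqrt n\,\mathcal R_n\to\infty$.*
2. *If $K_n\ge\lambda_2\log^2n/\log\log n$, then a uniformly efficient estimator exists.*

The proof is in Appendix A.8. The factor $\log^2n$ reflects the known instability of recovering analytic functions on an equally spaced grid (Coppersmith and Rivlin, 1992; Platte et al., 2011). The saving of $\log\log n$ comes from (5). Reconstruction errors enter linearly only after multiplication by the bin width, so they can be amplified by a small power of $K$ without loss.

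## 7 Discussion

Second order is not the limit for coarsening corrections. The limit is the exponent (4), and a pathwise differentiable functional attains it without asymptotic loss of efficiency.

Our model has bounded outcomes, bounded densities and a density $f$ bounded away from zero. Ou and Nabi need no density bounds for their unsmoothed functional, and they assume a local lower bound for the smoothed one. The results of Section 6 require finitely supported covariates, and they leave open the case $s\le d/2$ with $K$ close to or above $n$. The constant $N$ may be large, and we have not studied numerical performance with few bins.

## Appendix A. Proofs

### A.1 Theorem 3.1

We use the bump function method from numerical integration (see Novak, 1988). All our lower bounds use laws of the following form:

- $C$ has a fixed admissible law, and $A$ is an independent fair coin.
- The functions $f,r,\mu$ do not depend on $c$.
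- In arm $a_1$, $Y\in\{-1,1\}$ has conditional mean $\mu(M)$. In arm $a_0$, $Y=0$.

Then $\psi=\theta$ and $\gamma=\theta/2$. The entries of (3) with $j=0$ determine the law of $(C,A,\widetilde M,Y)$.

Take $\varphi\in C_c^\infty((0,1)^d)$ with integral one, and put $\varphi_u=\partial_1^u\varphi$ for integers $u\ge1$. Let $z_k+\tau_k(0,1)^d\subset\mathcal B_k$, and define

$$\Psi_{\sigma,u}(m)=\sum_{k:\tau_k>0}\tau_k^\sigma\,\varphi_u\{(m-z_k)/\tau_k\},\qquad W(\sigma)=\sum_k\tau_k^{\sigma+d}.$$

The summands have disjoint supports and bounded $\sigma$-Hölder norms, so $\Psi_{\sigma,u}$ has bounded $\sigma$-Hölder norm. Integration by parts shows that on each bin $\Psi_{\sigma,u}$ is orthogonal to polynomials of degree below $u$. It also gives

$$\int m_1^u\,\Psi_{\sigma,u}=(-1)^uu!\,W(\sigma+u),$$

where $m_1$ is the first coordinate of $m$.

Let $e_j(m)=m_1^j-1/(j+1)$. For a small constant $\epsilon>0$, consider four pairs of laws, indexed by the sign.

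| $f$ | $r$ | $\mu$ | $\lvert\theta_+-\theta_-\rvert$ |
|---|---|---|---|
| $1$ | $1+\epsilon\Psi_{\alpha,p}$ | $\pm\epsilon\Psi_{\beta,p}$ | $2\epsilon^2(\int\varphi_p^2)\,W(\alpha+\beta)$ |
| $1$ | $1\pm\epsilon\Psi_{\alpha,q}$ | $\epsilon e_q$ | $2\epsilon^2q!\,W(\alpha+q)$ |
| $1$ | $1+\epsilon e_p$ | $\pm\epsilon\Psi_{\beta,p}$ | $2\epsilon^2p!\,W(\beta+p)$ |
| $1\pm\epsilon\Psi_{\nu,p+q}$ | $1+\epsilon e_p$ | $\epsilon e_q$ | $2\epsilon^3(p+q)!\,W(\nu+p+q)$ |

In each row, orthogonality and $\int e_p=0$ give $\int f=\int rf=1$. Thus all the laws belong to $\mathcal P$ when $\epsilon$ is small.

In the first three rows, the summaries agree directly by orthogonality. In the last row, the polynomials that multiply $f$ in (3) have degree at most $p+q-1$, so the summaries again agree. Choosing the row that attains the minimum in (4) proves the first claim.

A coarsened functional takes the same value at both laws, so at one of them its error is at least half the gap. Equal cubes give $W(s)=K^{-s/d}$. For intervals, $\sum_k\tau_k=1$ and Jensen's inequality gives $W(s)\ge K^{-s}$. ∎

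### A.2 Lemma 4.1

In this proof, constants do not depend on $N$. Since $w\le\ell/4$, the block $U$ contains the open cube of side $\ell/2$ centered at $z_U$. It is contained in the concentric cube of side $2\ell$. Hence $|v|\lesssim1$ on $U$, and $\langle vv^\top\rangle\succeq\lambda_0I$ for some $\lambda_0=\lambda_0(d,R)>0$.

Derivatives of $v$ of order $i$ are $O(\ell^{-i})$ on $U$. Therefore

$$|v-T_jv|\lesssim w/\ell\le1/N\qquad\text{for every }j\ge1.$$

It follows that $G_0=\langle vv^\top\rangle+O(1/N)$. For large $N$, we get $x^\top G_0x\ge\lambda_0|x|^2/2$. Thus $\|G_0^{-1}\|\le2/\lambda_0$ and $|f^*|\lesssim1$.

Next, rewrite $G$ as

$$G=\langle\bar vv^\top f\rangle+\langle\bar v(v-T_tv)^\top(f^*-f)\rangle. \tag{10}$$

This gives $G=\langle vv^\top f\rangle+O(1/N)$, and $\langle vv^\top f\rangle\succeq(\lambda_0/L)I$. Take $N$ large and $\lambda=\lambda_0/(2L)$. ∎

### A.3 Theorem 4.2

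Now $N$ is fixed, so $\ell\asymp w$. All bounds below are uniform on a block $U$.

For $g\in H^\sigma$, let $g^\circ$ be its Taylor polynomial at $z_U$ of degree $\lceil\sigma\rceil-1$, with $g^\circ=0$ when $\sigma=0$. The derivatives of $g^\circ$ are bounded, so

$$|g-g^\circ|\lesssim w^\sigma,\qquad |g^\circ-T_jg^\circ|\lesssim w^j.$$

The map (6) reproduces polynomials of degree at most $R$. Hence $f^*-f^\circ=v^\top G_0^{-1}\langle\bar v(f-f^\circ)\rangle$, and

$$|f^*-f|\lesssim w^\nu. \tag{11}$$

Apply (10) to the coefficient vector of $\mu^\circ$ and use (7). This yields

$$\mu^*-\mu^\circ=v^\top G^{-1}\Big\{\langle\bar v(\mu-\mu^\circ)f\rangle-\langle\bar v(\mu^\circ-T_t\mu^\circ)(f^*-f)\rangle\Big\}. \tag{12}$$

The coefficient vector of $\mu^*-\mu^\circ$ is therefore $O(w^{\beta'})$, where $\beta'=\beta\wedge(\nu+t)$. Since $v$ and $T_qv$ are bounded,

$$|\mu^*-\kappa|\le|\mu^\circ-T_q\mu^\circ|+O(w^{\beta'})\lesssim w^q+w^{\beta'}.$$

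Using $t\ge q$, we conclude that

$$|\mu^*-\mu|\lesssim w^{\beta'},\qquad |\mu^*-\kappa|+|\mu-\kappa|\lesssim w^{\beta\wedge q}. \tag{13}$$

The same argument, with $\alpha'=\alpha\wedge(\nu+t)$ and $t\ge p$, gives

$$|r^*-r|\lesssim w^{\alpha'},\qquad |r^*-\rho|+|r-\rho|\lesssim w^{\alpha\wedge p}. \tag{14}$$

Subtracting (5) from (8),

$$\theta_h^*-\theta=\int(\mu^*-\kappa)(r^*-\rho)(f^*-f)+\int(\mu^*-\mu)(r^*-\rho)f+\int(\mu-\kappa)(r^*-r)f.$$

By (11), (13) and (14), the three terms are bounded by constant multiples of powers of $w$, with exponents

$$\begin{aligned}
\nu+(\alpha\wedge p)+(\beta\wedge q)&=\nu+\min\{\alpha+\beta,\ \alpha+q,\ \beta+p,\ p+q\},\\
\beta'+(\alpha\wedge p)&=\min\{\alpha+\beta,\ \beta+p,\ \alpha+\nu+t,\ \nu+t+p\},\\
\alpha'+(\beta\wedge q)&=\min\{\alpha+\beta,\ \alpha+q,\ \beta+\nu+t,\ \nu+t+q\}.
\end{aligned}$$

Each is at least $s$, because $t\ge\max(p,q)$ and $\nu\ge0$. Averaging over $(C,A)$ gives the bounds for $\psi_h^*$ and $\gamma_h^*$.

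The exact order follows from Theorem 3.1. For the finitely many $K<N^d$, the zero functional supplies the upper bound. ∎

### A.4 Corollary 4.3

*Upper bound.* It suffices to consider large $K$. Use $J^d$ equal cubes, with $J=\lfloor K^{1/d}/(2R+1)\rfloor$. Let $u\in[0,1]^d$ be the relative position of $M$ in its cube. The label records the cube together with independent draws from $\mathrm{Binomial}(2R,u_i)$, $i\le d$. There are at most $K$ labels.

On each cube, the label probabilities are the tensor Bernstein polynomials, whose span contains all polynomials of degree at most $2R$. The labeled law therefore determines the summary of order $(R,R)$. For this order $s=\alpha+\beta$, and Theorem 4.2 applies.

*Lower bound.* Fix a rule. Take $J=\lceil(2K)^{1/d}\rceil$ and $J^d$ equal cubes with lower corners $z_i$. Consider

$$\Psi=\sum_i\eta_i\,\varphi_1\{J(m-z_i)\},\qquad |\eta_i|\le1,\qquad \int\chi_k\Psi=0\quad(k\le K).$$

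The feasible coefficients form a nonempty compact polytope. At an extreme point, at most $K$ coordinates lie in $(-1,1)$. Otherwise, a nonzero perturbation of those coordinates, taken with either sign, would preserve all the constraints. At such a point, $\int\Psi^2\ge\frac12\int\varphi_1^2$.

Take $f=1$, $r=1+\epsilon J^{-\alpha}\Psi$ and $\mu=\pm\epsilon J^{-\beta}\Psi$. For small $\epsilon$, both laws lie in $\mathcal P$. They have the same labeled law, and their values of $\psi$ differ by $2\epsilon^2J^{-\alpha-\beta}\int\Psi^2\gtrsim K^{-(\alpha+\beta)/d}$. ∎

### A.5 Theorem 5.1

**Part (I): Differentiability.** Along the stated submodel, uniformly in $c$,

$$\xi_{U,a}^\epsilon(c)=\frac{E\{Z_{U,a}(1+\epsilon S)\mid a,c\}}{1+\epsilon E(S\mid a,c)}=\xi_{U,a}(c)+\epsilon E\big[\{Z_{U,a}-\xi_{U,a}(c)\}S\mid a,c\big]+O(\epsilon^2).$$

The matrices $G$ remain uniformly invertible for small $\epsilon$. By the chain rule, the derivative of $\theta_h^*(c)$ is $E(\Gamma S\mid C=c)$. Differentiating the outer expectations in (1) gives the two stated gradients. They are bounded and have mean zero. Bounded scores are dense in the mean-zero subspace of $L_2(P)$, so these gradients are the efficient influence functions.

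**Part (II): Convergence.** Fix $c$. Let $\mu_U$ and $r_U$ be the Lebesgue averages of $\mu$ and $r$ over $U$. Put

$$\omega_U^2=\langle(\mu-\mu_U)^2+(r-r_U)^2\rangle,\qquad \omega^2(c)=\sum_U\ell^d\omega_U^2.$$

Identity (12) holds with any polynomial of degree at most $R$ in place of $\mu^\circ$. Its second term vanishes for the constant $\mu_U$. The same is true for $r$ and $r_U$. Hence, on $U$,

$$|\mu^*-\mu_U|+|\kappa-\mu_U|+|r^*-r_U|+|\rho-r_U|\lesssim\omega_U. \tag{15}$$

By (5), (8) and Cauchy–Schwarz, $|\theta_h^*-\theta|\lesssim\omega^2(c)$.

Define $H_a=\sum_U\ell^d\,\nabla_a\Phi_U\cdot Z_{U,a}$. Differentiating (9) with $x,y,e$ held fixed contributes $\rho(M)\{Y-\kappa(M)\}$ to $H_{a_1}$ and $\kappa(M)$ to $H_{a_0}$. The other contributions pass through the partial derivatives of (9) in $x$, $y$ and $e$. These are, respectively,

$$\begin{gathered}
\langle(T_qv)(r-\rho)f+(v-T_qv)(r^*-\rho)f^*\rangle,\\
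\langle(T_pv)(\mu-\kappa)f+(v-T_pv)(\mu^*-\kappa)f^*\rangle,\\
\langle v(\mu^*-\kappa)(r^*-\rho)\rangle.
\end{gathered}$$

Each is $O(\omega_U)$ by (15). The derivatives of $x,y,e$ in $\xi_U$ are bounded, and $\ell^d|Z_{U,a}|\lesssim\mathbb I(M\in U)$. Thus, for $M\in U$,

$$\big|H_{a_1}-r(M)\{Y-\mu(M)\}\big|+\big|H_{a_0}-\mu(M)\big|\lesssim\omega_U+|\mu(M)-\mu_U|+|r(M)-r_U|.$$

Both mediator densities are bounded, so the right side has second moment $O(\omega^2(c))$ given $(A,C=c)$. Conditional centering does not increase second moments. Comparing with (2) gives

$$\|\phi_h^*-\phi\|_{L_2(P)}^2\lesssim E\,\omega^2(C).$$

The Hölder conditions give $\omega(c)\lesssim w^{\min\{\alpha,\beta,1\}}$. To cover zero smoothness, note that block averaging is a contraction on $L_2([0,1]^d)$ and converges to the identity on continuous functions. It therefore converges on all of $L_2$, so $\omega(c)\to0$ for each $c$. Bounded convergence completes the proof. ∎

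### A.6 Theorem 5.2

Fix a fold and condition on the data outside it. Let $\widehat F(O)$ be the summand in $\widehat\psi^{\,+}$, and put $F=\phi_h^*+\psi_h^*$. Then

$$E\widehat F-\psi_h^*=E\sum_U\ell^d\Big[\Phi_U(\widehat\xi_U)-\Phi_U(\xi_U)+\sum_a\frac{\pi(a\mid C)}{\widehat\pi(a\mid C)}\nabla_a\Phi_U(\widehat\xi_U)\cdot(\xi_{U,a}-\widehat\xi_{U,a})\Big].$$

We have $\sum_U\ell^d=1$. Taylor's theorem on the convex set $\Xi_U$ and Cauchy–Schwarz give

$$|E\widehat F-\psi_h^*|\lesssim\|\widehat\xi-\xi\|^2+\|\widehat\xi-\xi\|\,\|\widehat\pi-\pi\|=o_p(n^{-1/2}).$$

The bounds on the first two derivatives of $\Phi_U$ also give

$$|\widehat F-F|\lesssim|\widehat\pi-\pi|(A\mid C)+\sum_U\{\ell^d+\mathbb I(M\in U)\}\,|\widehat\xi_U(C)-\xi_U(C)|.$$

The blocks are disjoint and $P(M\in U\mid A,C)\lesssim\ell^d$. Hence

$$\|\widehat F-F\|_{L_2(P)}\lesssim\|\widehat\xi-\xi\|+\|\widehat\pi-\pi\|=o_p(1).$$

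Chebyshev's inequality in each fold now yields $\widehat\psi^{\,+}-\psi_h^*=n^{-1}\sum_i\phi_h^*(O_i)+o_p(n^{-1/2})$. Theorem 4.2 lets us replace $\psi_h^*$ by $\psi$. Since $\phi_h^*-\phi$ has mean zero, Theorem 5.1 lets us replace $\phi_h^*$ by $\phi$. ∎

### A.7 Theorem 6.1

**Part (I): Lower bounds.** The two laws of Theorem 3.1 generate the same observed data. Every estimator therefore has absolute bias $\gtrsim K^{-s/d}$ at one of them. This gives $\mathcal R_n\gtrsim K^{-s/d}$. A uniformly efficient estimator has uniform bias $o(n^{-1/2})$, so the condition on $K_n$ is necessary.

We also use the following two-point bound. Consider laws as in A.1, with $f=1$, a common $r$, and regressions $\pm\mu$. Suppose that every bin average of $\mu$ is at most $1/(4\sqrt n)$ in absolute value. For $|u|\le1/4$, the Kullback–Leibler divergence between signs with means $u$ and $-u$ is $u\log\{(1+u)/(1-u)\}\le3u^2$. The divergence between the two observed samples is thus at most $3/16$. Le Cam's method (Tsybakov, 2009, Theorem 2.2) gives

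$$\mathcal R_n\gtrsim\Big|\int\mu r\Big|. \tag{16}$$

Taking $r=1$ and $\mu=1/(4\sqrt n)$ yields $\mathcal R_n\gtrsim n^{-1/2}$.

**Part (II): Reduction to strata.** Let $n_{a,c}$ be the size of stratum $(a,c)$, let $n_c=\sum_an_{a,c}$, and let $\mathbb P_{a,c}$ denote the stratum average. If any stratum has less than half its expected size, output zero. This event has exponentially small probability.

Otherwise, condition on $(C_i,A_i)_{i\le n}$. Call a remainder *negligible* if its second moment is $o(1/n)$, uniformly in $P$ and in these stratum sizes. Suppose that

$$\widehat\theta(c)=\theta^\dagger(c)+\sum_a\mathbb P_{a,c}\zeta+\text{negligible}, \tag{17}$$

where $\theta^\dagger$ and $\zeta(O)$ are uniformly bounded and $E(\zeta\mid A,C)=0$. Then $\widehat\psi=n^{-1}\sum_i\widehat\theta(C_i)$ satisfies

$$E\Big[\widehat\psi-\frac1n\sum_i\Big\{\theta^\dagger(C_i)+\frac{\zeta(O_i)}{\pi(A_i\mid C_i)}\Big\}\Big]^2=o(1/n) \tag{18}$$

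uniformly. Indeed, the only further error is $n^{-1}\sum_i\zeta(O_i)\{n_{C_i}/n_{A_i,C_i}-1/\pi(A_i\mid C_i)\}$. Its summands are conditionally independent and centered. On the retained event, each factor in braces has second moment $O(1/n)$, so the error has second moment $O(n^{-2})$.

**Part (III): The estimator.** If $s>d/2$, choose $\epsilon\in(0,1)$ with $(1-\epsilon)s/d>1/2$. Otherwise use the given $\epsilon$. Apply Section 4 with $p=q=1$ and the diameter bound

$$w=\max\{K^{-1/d},\ n^{-(1-\epsilon)/d}\}.$$

In both cases $w^s\le K^{-s/d}+o(n^{-1/2})$. If $w>1/N$ for large $n$, then $K$ is bounded and the zero estimator has the claimed rate. So assume $w\le1/N$.

We estimate a Taylor expansion from independent subsamples, a device used by Koltchinskii and Li (2023) and related to Robins et al. (2008). Fix an integer $J>1/\epsilon$. Split each stratum into parts $0,\dots,J$. Every part except part 1 has size $n'=\lfloor n/\log n\rfloor$, and part 1 contains the rest.

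Fix $c$. Let $\widehat\xi_U^{\,i}$ be the sample mean estimator of $\xi_U(c)$ from part $i$ of the two strata. Project $\widehat\xi_U^{\,0}$ onto $\Xi_U$. Define $\widehat\theta(c)=\sum_{j=0}^JV_j$, where

$$V_j=\frac1{j!}\sum_U\ell^d\,\nabla^j\Phi_U(\widehat\xi_U^{\,0})\big[\widehat\xi_U^{\,1}-\widehat\xi_U^{\,0},\dots,\widehat\xi_U^{\,j}-\widehat\xi_U^{\,0}\big].$$

Put $\delta^2=1/(n'\ell^d)\lesssim n^{-\epsilon}\log n$. Since $E(|Z_{U,a}|^k\mid a,c)\lesssim\ell^{-d(k-1)}$, Rosenthal's inequality gives

$$E|\widehat\xi_U^{\,i}-\xi_U|^k\lesssim\delta^k\qquad\text{for each fixed }k\ge2. \tag{19}$$

Let $E_0$ denote expectation given part 0. By independence, $E_0\widehat\theta$ is the weighted sum of the degree-$J$ Taylor polynomials of $\Phi_U$ at $\widehat\xi_U^{\,0}$, evaluated at $\xi_U$. Thus

$$|E_0\widehat\theta-\theta_h^*|\lesssim\sum_U\ell^d\,|\widehat\xi_U^{\,0}-\xi_U|^{J+1}.$$

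The second moment is $O(\delta^{2J+2})$, so this difference is negligible.

Let $j\ge2$. Resample one observation from part $i\in\{1,\dots,j\}$ of a stratum, and let $n_i\ge n'$ be the size of that part. If the old and new mediators are $M$ and $M'$, the change in $V_j$ is at most a constant multiple of

$$\frac1{n_i}\sum_U\{\mathbb I(M\in U)+\mathbb I(M'\in U)\}\prod_{1\le i'\le j,\ i'\ne i}|\widehat\xi_U^{\,i'}-\widehat\xi_U^{\,0}|.$$

The products are independent of $(M,M')$. By (19) and Hölder's inequality, the change has second moment $O(\delta^{2j-2}/n_i^2)$. The Efron–Stein inequality, applied given part 0, yields

$$E(V_j-E_0V_j)^2\lesssim\delta^{2j-2}/n'=o(1/n).$$

It remains to treat

$$V_1-E_0V_1=\sum_U\ell^d\,\nabla\Phi_U(\widehat\xi_U^{\,0})\cdot(\widehat\xi_U^{\,1}-\xi_U).$$

Replacing $\widehat\xi_U^{\,0}$ by $\xi_U$ changes this by conditionally centered averages. Since the blocks are disjoint, (19) bounds their second moment by $O(\delta^2/n)$. Next replace the averages over part 1 by averages over the whole strata. The error has second moment $O(\sum_a|1/(n_{a,c}-Jn')-1/n_{a,c}|)=o(1/n)$.

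This proves (17) with $\theta^\dagger=\theta_h^*$ and $\zeta=\pi(A\mid C)\Gamma$. By (18),

$$\sup_P\ n\,E\Big\{\widehat\psi-\psi_h^*-\frac1n\sum_i\phi_h^*(O_i)\Big\}^2\to0.$$

Since $\phi_h^*$ is uniformly bounded, Theorem 4.2 gives the upper bound on $\mathcal R_n$. If $\alpha,\beta>0$ and $K_n/n^{d/(2s)}\to\infty$, then uniformly $\psi_h^*-\psi=o(n^{-1/2})$ and $\|\phi_h^*-\phi\|_{L_2(P)}\to0$. The estimator is then uniformly efficient. ∎

### A.8 Theorem 6.2

**Part (I): Too few bins.** We construct a regression with small bin averages and a much larger first moment. The product below adapts the products of Chebyshev-type factors in Buhrman et al. (1999) and Sherstov (2020).

Put $J=\lceil4\log\log n\rceil$ and

$$H(m)=\cos\Big(2\sqrt{J(Km-J)}\Big)\prod_{j=1}^J\cos\Big(\frac\pi2\sqrt{Km/j}\Big),\qquad F(m)=m(1-m)H(m)^2.$$

The function $\cos\sqrt z$ is entire and real on the real line, so $F$ is entire and nonnegative on $[0,1]$. For integers $1\le k\le J$, we have $H(k/K)=0$. For $k>J$, every factor is the cosine of a real number, so $|H(k/K)|\le1$. Therefore

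$$0\le F(k/K)\le\tfrac14\quad(0\le k\le K),\qquad F(0)=F(1)=0. \tag{20}$$

On $[0,1/(4K)]$, the first factor of $H$ is at least $\cosh(\sqrt3J)$. Each other factor is at least $2^{-1/2}$. Hence $H\ge e^J/2$ on this interval, and

$$\int_0^1F\gtrsim e^{2J}K^{-2}. \tag{21}$$

Choose $R_0$ with $\Omega\subset\{|z|\le R_0-1\}$. Since $|\cos\sqrt z|\le e^{\sqrt{|z|}}$ and $\sum_{j\le J}j^{-1/2}\le2\sqrt J$,

$$\sup_{|z|\le R_0}|H(z)|\le\exp\Big\{2\sqrt{J(KR_0+J)}+\pi\sqrt{KJR_0}\Big\}.$$

For large $n$, we have $KJ\le5\lambda_1\log^2n$. If $\lambda_1$ is small, the right side is then eventually at most $n^{1/8}$. Cauchy's estimate gives $|F'|\lesssim n^{1/4}$ on $\Omega$.

Take $f=1$, $r=1+\epsilon(m-\frac12)$ with a small constant $\epsilon$, and $\mu=F'/(K\sqrt n)$. For large $n$, we have $|\mu|\le1$ on $\Omega$, so the laws with regressions $\pm\mu$ belong to the model. By (20), the bin averages of $\mu$ are at most $1/(4\sqrt n)$ in absolute value. Now (16), integration by parts and (21) give

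$$\sqrt n\,\mathcal R_n\gtrsim\frac1K\int_0^1F\gtrsim\frac{e^{2J}}{K^3}\ge\log^2n,$$

because $e^{2J}\ge\log^8n$ and $K\le\log^2n$. This proves the first claim.

**Part (II): A stability bound.** We use two classical inequalities for a real polynomial $S$ of degree at most $D\le K'$, where $K'$ is a positive integer. Norms are suprema on $[0,K']$.

- By Coppersmith and Rivlin (1992), in the form stated by Buhrman et al. (1999), there are absolute constants $b_1,b_2$ with $\|S\|\le b_1e^{b_2D^2/K'}\max_{k=0,\dots,K'}|S(k)|$.
- V. Markov's inequality implies $\|S^{(j)}\|\le(2D^2/K')^j\,\|S\|/j!$.

Let $g$ be a polynomial of degree at most $D\le K-1$. Rescale so that the bins have length one and midpoints $0,\dots,K-1$. Put $S(x)=\int_{x-1/2}^{x+1/2}g$, so that the values $S(k)$ are the bin averages. The generating function of the Bernoulli polynomials $B_j$ gives the finite expansion

$$g(x+u)=\sum_{j\ge0}\frac{B_j(u+1/2)}{j!}\,S^{(j)}(x),\qquad |u|\le\tfrac12.$$

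On $[0,1]$, we have $|B_j|/j!\le1$. Apply both inequalities with $K'=K-1$ and return to the original scale. For an absolute constant $b_3$,

$$\sup_{[0,1]}|g|\le b_1e^{b_3D^2/K}\max_k\Big|K\int_{\mathcal B_k}g\Big|. \tag{22}$$

**Part (III): Enough bins.** By Cauchy's estimate, the analytic model lies in a Hölder model with $\alpha=\beta=\nu=2$ and a larger $L$. Theorem 6.1 therefore covers those $n$ with $K_n>n^{1/4}$. Assume $K\le n^{1/4}$, condition as in Part (II) of A.7, and fix $c$.

By Bernstein's theorem, functions that are holomorphic and uniformly bounded on $\Omega$ have polynomial approximations on $[0,1]$ whose uniform error decays geometrically in the degree. We can thus choose $D\asymp\log n$ so that $f$, $\mu f$ and $rf$ are each within $O(1/n)$ of a polynomial of degree $D$.

For $\lambda_2\ge1$ and large $n$, we have $K\log K\ge\lambda_2\log^2n$ and $D\le K-1$. Choose $\lambda_2$ so large that $e^{b_3D^2/K}\le K^{1/8}$.

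Estimate the bin averages of $f$, $\mu f$ and $rf$ by

$$K\,\mathbb P_{a_1,c}\mathbb I(\widetilde M=k),\qquad K\,\mathbb P_{a_1,c}\{Y\,\mathbb I(\widetilde M=k)\},\qquad K\,\mathbb P_{a_0,c}\mathbb I(\widetilde M=k).$$

Let $\eta$ be the largest absolute error among these $3K$ estimates. Summing sixteenth moments and using Rosenthal's inequality gives $\|\eta\|_{L_{16}}\lesssim K^{1/16}\sqrt{K/n}$.

For each of the three functions, fit a polynomial of degree at most $D$ that minimizes the largest discrepancy from its estimated bin averages. The bin averages of this fit differ from those of the Bernstein approximation by at most $2\eta+O(1/n)$. By (22), each fit has uniform error $O(\Delta)$, where

$$\Delta=K^{1/8}(\eta+1/n),\qquad \|\Delta\|_{L_4}\lesssim K^{11/16}n^{-1/2}.$$

Truncate the fit of $f$ to $[1/L,L]$ to obtain $\widehat f$. Divide the other two fits by $\widehat f$ and truncate to $[-L,L]$ to obtain $\widehat\mu$ and $\widehat r$. All three estimates have uniform error $O(\Delta)$. On $\mathcal B_k$, put $\kappa=\widehat\mu(x_k)$ and $\rho=\widehat r(x_k)$. The estimator

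$$\widehat\theta(c)=\mathbb P_{a_1,c}\{\rho(Y-\kappa)\}+\mathbb P_{a_0,c}\kappa+\int(\widehat\mu-\kappa)(\widehat r-\rho)\widehat f$$

depends on the mediator only through its label.

Compare this expression with (5). Since $\mu$ and $r$ are uniformly Lipschitz, each of $\mu-\kappa$, $\widehat\mu-\kappa$, $r-\rho$ and $\widehat r-\rho$ is bounded and is $O(\Delta+1/K)$. The last integral therefore differs from its counterpart in (5) by $O(\Delta^2+\Delta/K)$.

The remaining difference is $K^{-1}$ times a sum of the $3K$ bin average errors, with coefficients $\rho$, $\kappa$ and $-\rho\kappa$. Replacing $\rho,\kappa$ by $r(x_k),\mu(x_k)$ in these coefficients costs $O(\Delta\eta)=O(\Delta^2)$. Both errors are negligible, because

$$\|\Delta^2+\Delta/K\|_{L_2}\lesssim K^{11/8}n^{-1}+K^{-5/16}n^{-1/2}=o(n^{-1/2}).$$

What remains is a sum of centered sample averages of fixed functions. Replacing $r(x_k),\mu(x_k)$ by $r(M),\mu(M)$ in them costs $O(K^{-1}n^{-1/2})$ in $L_2$. Thus (17) holds with $\theta^\dagger=\theta$ and

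$$\zeta=\mathbb I(A=a_1)\,r(M)\{Y-\mu(M)\}+\mathbb I(A=a_0)\{\mu(M)-\theta(C)\}.$$

By (2) and (18), the estimator is uniformly efficient. ∎
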